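\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{openproblem}{Open Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\dDS}{d_{\mathrm{DS}}}
\newcommand{\poly}{\mathrm{poly}}

\title{Classes of Natarajan Dimension One over $c$ Labels\\ Compress to $O(\sqrt{\log c})$ Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learnable hypothesis class with infinitely many labels need not have a sample compression scheme of bounded size. A learnable class with $c<\infty$ labels always has one, and Pabbaraju asked how its size must grow with $c$ when the Natarajan dimension is constant. Even in dimension one, the known bounds were $\Omega(\sqrt{\log c})$ and roughly $\log^2 c$. We show that the lower bound cannot be improved: every class of Natarajan dimension one, on any domain, has a scheme of size $O(\sqrt{\log c})$. In every other constant dimension, we prove the same bound for classes of $N$ concepts, up to an additive $O(\log\log N)$. We also show that the worst-case compression size of a class with $N$ concepts and DS dimension $d$ is $\Theta(\sqrt{d\log N})$.
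\end{abstract}

\section{Introduction}
\label{sec:intro}

A sample compression scheme replaces a labeled sample by a few of its examples, from which all of its labels can be recovered. For thresholds on the line, for instance, the leftmost positive example is enough. The notion is due to \cite{LW86}, who showed that a class with such a scheme is learnable. For binary classes the converse also holds. A class of VC dimension $d$ has a scheme of size $2^{O(d)}$ \cite{MY16}, and this was recently improved to $O(d^2\log^2 d)$ \cite{CGJ26}. Later work, surveyed in \cite{HS26}, removes the logarithms. The sample compression conjecture predicts size $O(d)$.

With many labels, the converse fails. Multiclass learnability is characterized by the DS dimension $\dDS$ \cite{DS14,BCD22}, and \cite{Pab24} constructed a class with $\dDS=1$ that has no scheme of bounded size. The construction starts from a partial class of \cite{AHHM22} and completes each concept with a label of its own, so it uses infinitely many labels. This is unavoidable, since a learnable class with $c<\infty$ labels has a scheme whose size depends only on $c$ and on the Natarajan dimension $d_N$. The open problem in \cite[Section 4.2]{Pab24} asks how much of the separation is left in this case. For constant $d_N$, must the size grow with $c$, and if so, like a power of $\log c$ or like a power of $c$?

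The size must indeed grow. Using an optimal counterexample to the Alon--Saks--Seymour conjecture, \cite[Theorem 5]{Pab26b} obtained, for infinitely many $c$, classes with $d_N=\dDS=1$ that require size $\Omega(\sqrt{\log c})$. In the other direction, the reduction to binary classes and \cite{CGJ26} give size $(\log c)^{2+o(1)}$, and the sample compression conjecture would give $O(\log c)$. One might therefore expect that a more economical use of labels would raise the lower bound to $\log c$.

We show that in dimension one it cannot be raised at all, by constructing schemes that match it.

\begin{theorem}[Optimal dependence on the number of labels]
\label{thm:main}
Let $\X$ be any domain and let $c\ge2$. Every class $\cH\subseteq[c]^\X$ with $d_N(\cH)=1$ has a sample compression scheme of size $O(\sqrt{\log c})$.
\end{theorem}

In particular, this covers all classes of DS dimension one. In higher dimensions, we obtain the following bounds for finite classes.

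\begin{theorem}[Finite classes]
\label{thm:finite}
A class $\cH\subseteq[c]^\X$ with $2\le N<\infty$ concepts has sample compression schemes of each of the following sizes:
\begin{enumerate}
\item[(1)] $O\big(\sqrt{\dDS\log N}\big)$,
\item[(2)] $O\big(\dDS\sqrt{\log c}+\dDS\log\log N\big)$,
\item[(3)] $\poly(d_N)\sqrt{\log c}+O(d_N\log\log N)$.
\end{enumerate}
For every value of $\dDS$, there are classes with arbitrarily large $c$ and $N$ for which (1) and (2) are both tight up to an absolute constant.
\end{theorem}

By (3) and Fact~\ref{fact:sauer} below, size $O(\sqrt{\log c})$ suffices in every constant Natarajan dimension as long as the domain has at most $2^{2^{\sqrt{\log c}}}$ points. We do not settle the case of $d_N\ge2$ on larger domains, and we return to it in Section~\ref{sec:open}.

\section{Preliminaries and Background}
\label{sec:prelim}

Logarithms are to base $2$. An \emph{example} is a pair $(x,v)$ of a point $x\in\X$ and a label $v\in\Y$, and a \emph{sample} is a finite sequence of examples. A sample is \emph{realizable} by a class if some concept of the class agrees with all of its examples. We write $\cH|_T$ for the restriction of $\cH$ to $T\subseteq\X$. For a set $Z$ of concepts, we write $Z(x)=\{h(x):h\in Z\}$. A label is \emph{private} if only one concept uses it.

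\subsection{Natarajan and DS Dimensions}

For a family $\F\subseteq\Y^T$ and $x\in T$, an \emph{$x$-line} of $\F$ is an equivalence class of members of $\F$ under the relation of agreeing on $T\setminus\{x\}$.

\begin{definition}[Natarajan and DS dimensions \cite{Nat89,DS14}]
The Natarajan dimension $d_N(\cH)$ is the largest size of a finite set $T$ such that $\cH|_T$ contains a product $\prod_{x\in T}V_x$ of two-element sets. The DS dimension $\dDS(\cH)$ is the largest size of a finite set $T$ such that $\cH|_T$ contains a finite nonempty family all of whose lines have at least two members.
\end{definition}

Clearly $d_N\le\dDS$. If every $x$-line of a nonempty family has at least $\theta_x$ members, then the family has at least $\prod_x\theta_x$ members, by induction on the number of coordinates. In particular, $|\cH|\ge2^{\dDS}$.

\begin{fact}[Natarajan's lemma \cite{Nat89,HL95}]
\label{fact:sauer}
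Let $n,d\ge1$ and $s\ge2$. A family on $n$ coordinates that has Natarajan dimension at most $d$, and takes at most $s$ values in each coordinate, has at most $(s^2n)^d$ members.
\end{fact}

\subsection{Sample Compression Schemes}

We use the definition for which the lower bound of \cite{Pab24} is proved.

\begin{definition}[Sample compression]
A sample compression scheme for $\cH$ consists of a compressor and a reconstructor. The compressor maps each realizable sample $S$ to a \emph{message}, made up of a sequence of examples from $S$ and a bit string. The reconstructor maps the message to a function $\X\to\Y$, which must agree with $S$. The scheme has size $k$ if the sequence and the string always have length at most $k$.
\end{definition}

The retained sequence is ordered and may contain repetitions. If an unordered set is required, $O(k\log k)$ further bits restore the sequence. Empty samples and classes with one concept are trivial, and we ignore them throughout.

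\begin{fact}[Compactness \cite{BDL98}]
\label{fact:compact}
Let $\cH\subseteq[c]^\X$. If $\cH|_T$ has a scheme of size $k$ for every finite $T$, then so does $\cH$.
\end{fact}

Indeed, the reconstructors form a product of copies of $[c]$, which is compact. Only finitely many messages of size $k$ can be formed from a given sample, so the reconstructors that succeed on it form a closed set. By assumption, any finitely many of these sets intersect.

\begin{fact}[Boosting \cite{DMY16,Pab26a}]
\label{fact:boost}
A class of DS dimension at most $d$ has a scheme that compresses every realizable sample with $m$ distinct points to $O(d\log(2m))$ examples.
\end{fact}

By \cite{Pab26a}, such a class has a deterministic PAC learner that reaches error $1/3$ from $O(d)$ examples. The minimax theorem then gives a distribution over inputs taken from $S$ under which the learner is correct at each point of $S$ with probability at least $2/3$. By Hoeffding's inequality, some majority vote over $O(\log(2m))$ such inputs is correct on all of $S$. The compressor sends these inputs one after another.

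\subsection{Earlier Schemes}

The known upper bounds in terms of $c$ apply a binary scheme to the indicators $(x,v)\mapsto\mathbf 1[h(x)=v]$. The VC dimension of these indicators is the graph dimension, which is $O(d_N\log c)$ \cite{BCHL95}. It can be $\Omega(\log c)$ even when $\dDS=1$ \cite{DSBS15}, so a bound in terms of the graph dimension cannot yield Theorem~\ref{thm:main}.

We will instead use a few examples to point to a small subclass that still realizes the sample. The closest result of this kind is the proper scheme of \cite{Che26}, which points to a single concept. Applied to the indicators above, it retains $c^{O(d_N)}$ examples. Two ideas that we use also appear there: a shattered set can select one side of a split, and the choice of examples from a large sample can carry information. Compression of finite binary classes by repeatedly shrinking the class, in $O_d(\log\log N)$ steps, is due to \cite{MSWY17}. Our shrinking step is an application of spanning trees with low crossing number \cite{Wel88,CW89}.

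\section{Upper Bound via Small Subclasses}
\label{sec:ub}

The scheme for Theorem~\ref{thm:main} has three stages. Two examples reduce the class to $2^{O(c)}$ concepts, and a third reduces it to $\poly(c)$ concepts. The last stage compresses a class of $N$ concepts to $O(\sqrt{\log N})$ examples.

\subsection{Two Examples Determine a Bounded Subclass}

The following lemma removes all dependence on the domain. It is the only step that needs dimension one.

\begin{lemma}[Bounded subclasses]
\label{lem:two}
Let $\X$ be finite, and let $\cH\subseteq[c]^\X$ have $d_N(\cH)=1$. There are subclasses $\cH_{x,z}\subseteq\cH$ for $x,z\in\X$, each of size at most $c^32^c$, such that every sample $S$ realizable by $\cH$ is realizable by $\cH_{x,z}$ for some points $x,z$ of $S$.
\end{lemma}

We will arrange the concepts in a linear order that depends on $x$, and attach a bounded number of intervals of this order to each point $z$. A consistent concept will then be found at an end of one of these intervals. A simple instance of this last step is the scheme for singletons on a cycle, which outputs the successor of a sample point (see \cite[Section 1]{HS26}).

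\begin{proof}
We use the assumption $d_N(\cH)=1$ in the following form.
\begin{itemize}
\item[$(*)$] For any points $q,z$ and labels $v\ne v'$, there is at most one label $e$ such that both $v$ and $v'$ occur at $z$ among the concepts with $h(q)=e$.
\end{itemize}

\paragraph{A merging process.}
We maintain a partition of $\cH$ into \emph{blocks}. Initially the blocks are singletons, and they only ever merge. For every point $z$, we also maintain a family $\M_z$ of present or former blocks, which we call \emph{marked for $z$}. Initially $\M_z$ is empty. Let
\[
U_z=\cH\setminus\bigcup_{P\in\M_z}P,\qquad \Lambda_z=U_z(z)
\]
be the set of unmarked concepts and the set of their labels at $z$. The process will preserve two invariants, for every $z$:
\begin{itemize}
\item[(I1)] $|(P\cap U_z)(z)|\le1$ for every current block $P$;
\item[(I2)] $|\M_z|\le c\,(2^{c-|\Lambda_z|}-1)$.
\end{itemize}
Both hold initially. The process stops once $|\Lambda_z|\le1$ for all $z$. Until then, it performs rounds of the following form.
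\begin{enumerate}
\item Pick a point $q$ with $|\Lambda_q|$ largest, breaking ties by a fixed rule. For $e\in[c]$, let $Z_e$ be the union of the blocks that are contained in $U_q$ and have label $e$ at $q$. By (I1), each block contained in $U_q$ lies in exactly one $Z_e$.
\item Choose a label $e\in[c]$. This is the only freedom in the process.
\item For each $e'\ne e$ with $Z_{e'}\neq\emptyset$, merge $Z_{e'}$ into a single block.
\item For each point $z$ with $|\Lambda_z|\ge2$ and $(Z_e\cap U_z)(z)\ne\Lambda_z$, mark for $z$ all blocks that now lie outside $Z_e$. We say that $z$ is \emph{updated}. This replaces $U_z$ by $U_z\cap Z_e$, and strictly shrinks $\Lambda_z$.
\end{enumerate}
The point $q$ is itself updated and ends the round with $|\Lambda_q|\le1$. Hence there are at most $|\X|$ rounds.

Invariant (I1) has to be checked only for a newly merged block $Z_{e'}$. It is trivial if $|\Lambda_z|\le1$. If $z$ is updated, then $Z_{e'}$ is disjoint from the new $U_z$. In the remaining case, every label of $\Lambda_z$ occurs at $z$ on $Z_e$, so by $(*)$ at most one of them occurs on $Z_{e'}$.

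For (I2), suppose that $z$ is updated, and let $\lambda=|\Lambda_z|$ at the start of the round. A block that is not contained in $U_q$ contains a member of $\M_q$. So after step 3, at most $|\M_q|+c-1$ blocks lie outside $Z_e$. Since $|\Lambda_q|\ge\lambda$, both $\M_z$ and $\M_q$ start the round with at most $c(2^{c-\lambda}-1)$ members. The new size of $\M_z$ is therefore at most
\[
2c(2^{c-\lambda}-1)+c-1\le c(2^{c-\lambda+1}-1).
\]
The new size of $\Lambda_z$ is at most $\lambda-1$, which proves (I2).

Step 4 also ensures the following, whether or not $z$ is updated.
\begin{itemize}
\item[(I3)] If $|\Lambda_z|\ge2$ at the end of a round with chosen label $e$, then $\Lambda_z\subseteq Z_e(z)$ at that time.
\end{itemize}

\paragraph{The subclasses.}
An \emph{anchor at $x$} consists of the point $x$ and a pair of distinct labels $\{v,v'\}$. An anchor determines a run of the process: in step 2, choose the label $e$ with $\{v,v'\}\subseteq Z_e(x)$, and choose $e=1$ if there is none. By $(*)$, this rule is unambiguous.

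Any two blocks that occur in a run are nested or disjoint. So for each anchor we can fix a linear order on $\cH$ in which all blocks of its run are intervals. Each anchor at $x$ contributes the following concepts to $\cH_{x,z}$:
\begin{itemize}
\item the first concept of its order;
\item for each block in the final family $\M_z$ of its run, the first concept of the block, and the concept immediately after the block if there is one.
\end{itemize}
By (I2), $|\cH_{x,z}|\le\binom c2\big(1+2c(2^c-1)\big)\le c^32^c$.

\paragraph{Choosing the anchor.}
Fix a sample $S$ and a concept $a\in\cH$ that agrees with it. Call a round \emph{bad} if $a\in Z_{e'}$ for a label $e'$ other than the chosen one, and $|(Z_{e'}\cap U_z)(z)|\ge2$ for some point $z$ of $S$. Here $U_z$ is taken at the start of the round. We claim that some anchor at a point of $S$ has no bad round.

Suppose not, and take such an anchor whose first bad round, round $t$, is as late as possible. Let $e'$ and $z$ witness that this round is bad, and pick distinct $v,v'\in(Z_{e'}\cap U_z)(z)$. Since $\Lambda_z$ only shrinks, it contained $v$ and $v'$ at the end of every earlier round. By (I3), the anchor $(z,\{v,v'\})$ makes the same choices as our anchor in rounds $1,\dots,t-1$. In round $t$ it chooses $e'$. So none of its first $t$ rounds is bad, a contradiction.

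\paragraph{Finding a consistent concept.}
Fix an anchor with no bad round, at a point $x$ of $S$, and consider its run. Let $z$ be a point of $S$, and let $h$ be a concept that lies in exactly the same members of the final family $\M_z$ as $a$ does. We claim that $h(z)=a(z)$.

If $a$ never leaves $U_z$, then neither does $h$, and the claim holds because $|\Lambda_z|\le1$ at the end. Otherwise, consider the round in which $a$ leaves $U_z$. Both $a$ and $h$ lie in $U_z$ at its start. The block $P$ that contains $a$ after step 3 gets marked for $z$, so $h\in P$ as well. If $P$ is one of the sets $Z_{e'}$, the claim holds because the round is not bad. If not, then $P$ was already a block at the start of the round, and the claim follows from (I1).

Now start at $a$ and move backwards in the order, for as long as membership in every block of $\M_z$, for every point $z$ of $S$, stays the same. By the claim, the concept $h$ at which we stop agrees with $S$. Either $h$ is first in the order, or some block of some such $\M_z$ contains exactly one of $h$ and its predecessor. In both cases, $h\in\cH_{x,z}$ for a point $z$ of $S$.
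\end{proof}

\subsection{One Example Shrinks a Finite Class}

The next lemma comes from Welzl's construction \cite{Wel88,CW89}. Since we need the dependence on $c$, we give the proof in Appendix~\ref{app:welzl}.

\begin{lemma}[Shrinking]
\label{lem:welzl}
Let $\F\subseteq[c]^\X$ have $2\le N<\infty$ concepts and Natarajan dimension at most $d$. There are subclasses $\F_x\subseteq\F$ for $x\in\X$ with
\[
|\F_x|\le 6c^2N^{1-1/d}\log^2N+(cd)^{O(d)}\log N,
\]
such that every sample $S$ realizable by $\F$ is realizable by $\F_x$ for some point $x$ of $S$.
\end{lemma}

\subsection{Compressing a Small Class}

The square root arises from a tradeoff. If a sample has few essentially different points, boosting is cheap. If it has many, then each choice of an example conveys many bits, and a few choices identify the target concept.

\begin{lemma}[Large samples identify the target]
\label{lem:hash}
Let $\F$ have $2\le N<\infty$ concepts, and let $M\ge2$ be an integer. Suppose that every restriction of $\F$ to a finite domain has a scheme of size $b$ for samples with fewer than $M$ distinct points. Then $\F$ has a scheme of size at most $\max\{b+1,\;2+3\log N/\log M\}$.
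\end{lemma}

\begin{proof}
Each point partitions $\F$ according to labels. Choose a set $\X_0$ with one point for each partition that occurs, so that $|\X_0|\le N^N$. Every realizable example translates into the example on $\X_0$ that has the same partition and is satisfied by the same concepts. A scheme for $\F|_{\X_0}$ thus gives a scheme for $\F$. The compressor sends an original of each translated example that it retains, and the reconstructor translates the examples forward and its predictions back. So we may assume that $|\X|\le N^N$.

Let $t=1+\lceil3\log N/\log M\rceil$, so that $M^t\ge MN^3$. Choose a map $\psi:\X^t\to\F$ uniformly at random. The probability that $\psi(A^t)\ne\F$ for some $M$-element set $A\subseteq\X$ is at most
\[
N\,|\X|^M e^{-M^t/N}\le\exp\big(\ln N+MN\ln N-MN^2\big)<1.
\]
Fix a map $\psi$ with $\psi(A^t)=\F$ for all such $A$. If the sample has at least $M$ distinct points, the compressor sends $t$ examples whose points $\psi$ maps to a consistent concept. Otherwise it uses the assumed scheme. One bit tells the two cases apart.
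\end{proof}

For bounded DS dimension, Fact~\ref{fact:boost} supplies the scheme for small samples. The DS dimension can be large when $d_N=1$ \cite{BCD22}, so we also need the following lemma, which we prove in Appendix~\ref{app:few}.

\begin{lemma}[Samples with few points]
\label{lem:few}
Let $\X$ be finite, and let $\cH\subseteq[c]^\X$ have Natarajan dimension at most $d$. There is a scheme that compresses every realizable sample with $m$ distinct points to size $\poly(d)\cdot(\log(2m)+\log\log c)$.
\end{lemma}

\begin{corollary}
\label{cor:small}
A class with $2\le N<\infty$ concepts has schemes of size $O(\sqrt{\dDS\log N})$ and of size $\poly(d_N)\sqrt{\log N}$.
\end{corollary}

\begin{proof}
For the first bound, apply Lemma~\ref{lem:hash} and Fact~\ref{fact:boost} with $\log M=\lceil\sqrt{(\log N)/\dDS}\rceil$, and recall that $\dDS\le\log N$. For the second, rename the labels at each point so that they lie in $[N]$. Then apply Lemmas~\ref{lem:hash} and~\ref{lem:few} with $\log M=\lceil\sqrt{\log N}\rceil$.
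\end{proof}

\subsection{Proofs of the Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Fact~\ref{fact:compact}, we may assume that $\X$ is finite. The compressor first sends the two examples given by Lemma~\ref{lem:two}. They determine a subclass $\F$ that realizes the sample and has $\log|\F|=O(c)$. It then sends the example given by Lemma~\ref{lem:welzl} for $\F$, with $d=1$. This determines a subclass of size $c^{O(1)}$ that still realizes the sample. Finally, it runs the second scheme of Corollary~\ref{cor:small} for this subclass, which has size $O(\sqrt{\log c})$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:finite}]
Bound (1) is in Corollary~\ref{cor:small}. Put $d=\dDS$ for (2) and $d=d_N$ for (3), and let $C$ be a large absolute constant. Suppose that $N\ge(cd)^{Cd}$, and put $\zeta=N^{1/(2d)}\ge(cd)^{C/2}$. The first term in Lemma~\ref{lem:welzl} equals
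\[
\frac{24c^2d^2\log^2\zeta}{\zeta}\,N^{1-1/(2d)}\le\frac12N^{1-1/(2d)},
\]
and the second is at most $\sqrt N/2$. So one example reduces $\log N$ by a factor of $1-1/(2d)$.

After $O(1+d\log\log N)$ such examples, fewer than $(cd)^{Cd}$ concepts remain, and we apply Corollary~\ref{cor:small}. For (3), this costs $\poly(d)\sqrt{\log c}$. For (2), it costs $O(d\sqrt{\log c}+d\sqrt{\log d})$, and $\sqrt{\log d}\le\log\log N$ because the original class has $N\ge2^d$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Theorem~\ref{thm:main} says that a class of Natarajan dimension one needs $2^{\Omega(k^2)}$ labels to force compression size $k$. Giving every concept its own label, as in \cite{Pab24,Pab26b}, achieves this with $2^{O(k^2)}$ labels. So in dimension one, reusing labels across concepts gains at most a constant factor in the size. Below we show that the dependence on the DS dimension in Theorem~\ref{thm:finite} is also optimal, and that our schemes must output functions outside the class. We then state what remains open.

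\subsection{Matching Lower Bound in Every Dimension}

We combine the graphs of \cite{Pab26b} with a direct product, as \cite{Pab26a} does for the dependence on the sample size. The result that we need from \cite{Pab26b} is the following. For infinitely many $n$, there is a graph $G=(V,E)$ with $|V|\le2^{O(n^2)}$ and chromatic number $\chi(G)\ge2^{\Omega(n^2)}$, whose edge set is partitioned into $p\le2^{O(n)}$ complete bipartite graphs.

\begin{proposition}
\label{prop:lb}
For every $d\ge1$ and infinitely many $n$, there is a class with $d_N=\dDS=d$, with $c=2^{\Theta(n^2)}$ labels and $N\le c^d$ concepts, for which every scheme has size $\Omega(dn)$.
\end{proposition}

\begin{proof}
Take $n\ge\log d$ large, and let $G$ be as above. The class of \cite{AHHM22,Pab24} has one point for each of the $p$ bipartite graphs and one concept $h_u$ for each $u\in V$. The concept $h_u$ takes the value $0$ if $u$ is on the left side, $1$ if $u$ is on the right side, and a label private to $h_u$ otherwise. This class has DS dimension one \cite{Pab24} and uses at most $c=|V|+2$ labels.

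Take the product of $d$ copies of it on disjoint domains. One point from each copy witnesses $d_N\ge d$. Any $d+1$ points include two from the same copy. Fixing the other coordinates in a family that witnesses $\dDS>d$ would therefore give DS dimension two within one copy. Hence $d_N=\dDS=d$.

For $(u_1,\dots,u_d)\in V^d$, consider the sample that contains, in copy $i$, all examples of $h_{u_i}$ with label $0$ or $1$. The concepts of adjacent vertices take the values $0$ and $1$ at a common point. So the tuples on which one reconstructed function is correct form a product of independent sets. A scheme of size $k$ thus covers $V^d$ by at most $(2dp+1)^k2^{k+1}$ such products.

The fractional chromatic number of $G$ is at least $\chi(G)/(1+\ln|V|)$ \cite{Lov75}. By linear programming duality, some distribution on $V$ gives every independent set mass $2^{-\Omega(n^2)}$. Under its $d$-fold product, every set in the cover has mass $2^{-\Omega(dn^2)}$. Since $\log(2dp+1)=O(n)$, we get $k=\Omega(dn)$.
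\end{proof}

For these classes, bounds (1) and (2) are both $O(dn)$. This completes the proof of Theorem~\ref{thm:finite}.

\subsection{Proper Schemes}

A scheme is \emph{proper} if it always reconstructs a member of the class. This requirement nearly squares the optimal size.

\begin{proposition}
Among finite classes of Natarajan dimension one over $c$ labels, the worst-case size of a proper scheme is $\Theta(\log c/\log\log c)$ as $c\to\infty$.
\end{proposition}

\begin{proof}
As in the proof of Theorem~\ref{thm:main}, three examples reduce the class to $c^{O(1)}$ concepts. Follow the proof of Lemma~\ref{lem:hash} with $M=\lceil\sqrt{\log c}\,\rceil$. For small samples, send every distinct translated example and output the first consistent concept. Both cases are proper, and the size is $O(\log c/\log\log c)$.

For the lower bound, we use a class of the kind introduced in \cite{DSBS15}. Let $n$ be the largest even number with $\binom n{n/2}<c$. For each $A\subseteq[n]$ of size $n/2$, let $h_A$ be $0$ on $A$ and take a private label elsewhere. This class has Natarajan dimension one, and $h_A$ is its only concept that agrees with the all-zero sample on $A$. These samples need distinct messages, so $(n+1)^k2^{k+1}\ge\binom n{n/2}$. Hence $k=\Omega(n/\log n)$, where $n=\Theta(\log c)$.
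\end{proof}

\subsection{Higher Dimensions on Unbounded Domains}
\label{sec:open}

The proof of Lemma~\ref{lem:two} relies on $(*)$ to keep each merged block constant on its unmarked part. In higher dimensions, this part only has smaller dimension, and later points can split it again. We do not know a substitute for the merging process in that case.

\begin{openproblem}
For fixed $d\ge2$, does every class of Natarajan dimension $d$ over $c$ labels have a sample compression scheme of size $O(\sqrt{\log c})$?
\end{openproblem}

By Theorem~\ref{thm:finite}, a counterexample that requires size $k=\omega(\sqrt{\log c})$ must have at least $2^{2^{\Omega(k)}}$ concepts.

\appendix

\section{Proof of Lemma~\ref{lem:welzl}}
\label{app:welzl}

Identify two points if every concept of $\F$ gives them the same label, and let $n$ be the number of points that remain. We first bound $n$ by Assouad's argument \cite{Ass83}. Let $\mathcal A$ be the family of sets $\{f\in\F:f(x)=v\}$, over all $x$ and $v$. If $\mathcal A$ shatters $2^g$ concepts, then some $g$ members of $\mathcal A$, and hence some $g$ points, distinguish all of these concepts. Fact~\ref{fact:sauer} gives $2^g\le(c^2g)^d$, so $g=O(d\log(cd))$. Thus $\mathcal A$ has VC dimension $(cd)^{O(d)}$. A point is determined by $c$ members of $\mathcal A$, so the Sauer--Shelah lemma gives
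\[
\log n\le(cd)^{O(d)}\log N.
\]

Next, fix a distribution on the points and a set of $j\ge2$ concepts. Let $\delta$ be the least probability that a random point separates two of them. Let $s\ge0$ be the largest integer with $(c^2s)^d<j$, so that $s+1\ge j^{1/d}/c^2$. By Fact~\ref{fact:sauer}, any $s$ points leave some pair unseparated. Drawing them independently gives $1\le\binom j2e^{-\delta s}$. Together with $\delta\le1$, this gives $\delta(s+1)\le1+2\ln j$, and so
\[
\delta\le\delta_j:=c^2(1+2\ln j)\,j^{-1/d}.
\]

We now build a spanning tree on $\F$. Initially all concepts are active and all points have weight $1$. While $j\ge2$ concepts are active, choose two of them that are separated by at most a $\delta_j$ fraction of the total weight. Join them by an edge, deactivate one of them, and double the weight of every point that separates them. The final total weight is at most $n\prod_j(1+\delta_j)$. So the number of edges whose ends are separated by any one point is at most
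\[
\log n+(\log e)\sum_{j=2}^N\delta_j\le\log n+3c^2N^{1-1/d}\log^2N,
\]
where we used $j^{-1/d}\le N^{1-1/d}/j$.

Let $\F_x$ consist of one fixed concept and the ends of all edges whose ends $x$ separates. It has the stated size. If every concept agrees with $S$, then so does the fixed one. Otherwise, some edge joins a concept that agrees with $S$ to one that does not. A point $x$ of $S$ separates the two, so $\F_x$ realizes $S$. \qed

\section{Proof of Lemma~\ref{lem:few}}
\label{app:few}

As in \cite{BCD22}, we first reduce the labels at each point to a short list. Our basic step replaces the size of a list by its square root, so about $\log\log c$ steps are needed. Boosting each step separately would cost $\log m\cdot\log\log c$. To get a sum instead, we let different points advance at different speeds. This requires a step that works for lists of very different sizes.

\subsection{Families of Small Natarajan Dimension Have a Short Line}

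The following is an unbalanced variant of Erd\H{o}s's theorem on complete multipartite subhypergraphs \cite{Erd64}.

\begin{lemma}
\label{lem:line}
For every $d\ge1$, there is an integer $D=O(d^2\log(2d))$ with the following property. Let $\G$ be a nonempty family on $D$ coordinates with Natarajan dimension at most $d$. Suppose that it takes at most $s_i$ values in coordinate $i$, where $s_i\ge2$ is real. Then for some $i$, some $i$-line of $\G$ has at most $\sqrt{s_i}$ members.
\end{lemma}

\begin{proof}
Put $r=10+\lceil\log d\rceil$, $w=8dr$ and $D=(d+1)w$. Note that $w\le4^r$. Order the coordinates so that $s_1\le\dots\le s_D$, and suppose that every $i$-line has more than $\sqrt{s_i}$ members. This property persists if we fix some of the coordinates to their values in a member of $\G$.

Fix all coordinates other than $i+1,\dots,i+w$. The remaining family has at least $s_{i+1}^{w/2}$ members, so Fact~\ref{fact:sauer} gives
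\[
s_{i+1}^{4dr}\le(w\,s_{i+w}^2)^d\le(s_{i+1}^{2r}s_{i+w}^2)^d.
\]
Hence $s_{i+w}\ge s_{i+1}^r$. The numbers $t_j=s_{jw}$, for $j\in[d+1]$, therefore satisfy $t_1\ge2^r>d$ and $t_{j+1}\ge t_j^{10}$. Put $p_j=(t_1\cdots t_{j-1})^3$, so that $p_1=1$ and $p_j\le t_j^{1/3}$.

Let $\G_1$ be obtained from $\G$ by fixing all coordinates other than $w,2w,\dots,(d+1)w$, which we renumber $1,\dots,d+1$. We construct nonempty families $\G_j$ on the coordinates $j,\dots,d+1$, and two-element sets $V_j$, such that
\begin{itemize}
\item $V_1\times\dots\times V_{j-1}\times\G_j\subseteq\G_1$;
\item every $i$-line of $\G_j$ has more than $\sqrt{t_i}/p_j$ members.
\end{itemize}
The second condition implies that every $j$-line of $\G_j$ has at least two members. For $j=d+1$, we then find a product of $d+1$ two-element sets in $\G_1$, which is a contradiction.

Given $\G_j$ with $j\le d$, let $\mathcal P$ be its projection that forgets coordinate $j$. For $i>j$, every $i$-line of $\mathcal P$ has more than $\theta_i=\sqrt{t_i}/p_j$ members, so there are fewer than $|\mathcal P|/\theta_i$ such lines. Color each member of $\mathcal P$ with a pair of values that both extend it to a member of $\G_j$. There are at most $t_j^2$ colors.

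As long as some $i$-line of $\mathcal P$ has at least one and at most $\theta_i/t_j^3$ remaining members of some color, delete these members. Each combination of a line and a color is used at most once. So fewer than $d|\mathcal P|/t_j<|\mathcal P|$ members are deleted. Let $V_j$ be a color that survives, and let $\G_{j+1}$ consist of the survivors of that color. Every $i$-line of $\G_{j+1}$ has more than $\theta_i/t_j^3=\sqrt{t_i}/p_{j+1}$ members, as required.
\end{proof}

\subsection{Reducing to Lists of Bounded Size}

Let $D$ be as in Lemma~\ref{lem:line}. Put $b=3D$, $\sigma_0=(2b)^4$ and $\sigma_{j+1}=\sigma_j^{3/2}$. Let $J=O(1+\log\log c)$ be the least index with $\sigma_J\ge c$.

At every point of $\X$, the reconstructor gives each label a \emph{level} in $\{0,1,2,\dots\}$. It maintains the invariant that, at each point, at most $\sigma_j$ labels have level $j$. Initially all labels have level $J$. At each point of the sample $S$, the level of the correct label will drift downwards despite occasional errors, as in noisy search \cite{FRPU94}.

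\paragraph{Hints.}
Fix the current levels. For every $D$-element set $T\subseteq\X$ and every vector $(j_x)_{x\in T}$, consider the members of $\cH|_T$ whose label at each $x$ has level $j_x$. By Lemma~\ref{lem:line}, this family, if nonempty, has an $x$-line of size at most $\sqrt{\sigma_{j_x}}$ for some $x$. Choose one by a fixed rule, \emph{assign} its members to $x$, and remove them. Repeat until the family is empty. In this way, every member of $\cH|_T$ is assigned to one point of $T$.

A \emph{hint} is a sequence of $D-1$ examples from $S$. It \emph{selects} its own examples. If its points are distinct, it also selects each example $(x,v)$ at a further point $x$ such that the hint together with $(x,v)$ is a pattern assigned to $x$. Lines are removed whole, so at each point a hint selects at most $\sqrt{\sigma_j}$ labels of level $j$.

Among any $D$ examples from $S$, at least one is selected by the hint formed from the others. This is clear if an example repeats, and otherwise it follows from the assignment. Draw the $D$ examples independently from any distribution on $S$. By symmetry, some hint selects a part of $S$ of mass at least $1/D$. Applying this repeatedly to the unselected part, we find $b$ hints that together select all but an $e^{-3}<1/20$ fraction of the mass.

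\paragraph{Rounds.}
The compressor gives weight $1$ to each of the $m$ distinct examples of $S$, and performs $R=\max\{1,4J,\lceil6\log m\rceil\}$ rounds. In each round, it sends $b$ hints that select all but $1/20$ of the weight, and doubles the weights of the unselected examples. The reconstructor lowers the level of every selected label by one, unless it is already $0$. It raises the level of every other label by one.

After a round, at most $\sigma_{j-1}+b\sqrt{\sigma_{j+1}}$ labels at a point have level $j\ge1$, and at most $b\sqrt{\sigma_0}+b\sqrt{\sigma_1}$ have level $j=0$. In both cases, this is at most $2b\sigma_j^{3/4}\le\sigma_j$. So the invariant is preserved.

The final total weight is at most $m\cdot1.05^R$. Hence each example of $S$ is unselected in at most $\log m+R\log1.05\le R/4$ rounds. Its level rises at most $R/4$ times, and so it falls at most $J+R/4\le R/2$ times. The example is selected in at least $3R/4$ rounds, so it starts at least $R/4$ rounds at level $0$.

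Let $L(x)$ be the set of labels that start at least $R/4$ rounds at level $0$ at the point $x$. By the invariant, $|L(x)|\le4\sigma_0$. We have shown that $v\in L(x)$ for every example $(x,v)$ of $S$.

\subsection{Completing the Scheme}

Form a class $\cH'$ from $\cH$ by replacing each value $h(x)\notin L(x)$ with a label private to $h$. The reconstructor can compute $\cH'$, and $\cH'$ realizes $S$.

Suppose that $\cH'$ has DS dimension $g\ge2$. As observed in \cite{Pab24}, a pattern with a private label in one coordinate is alone on its line in every other direction. So a family that witnesses this dimension uses only labels from the lists, and is contained in a restriction of $\cH$. It has at least $2^g$ members, and Fact~\ref{fact:sauer} gives $2^g\le(16\sigma_0^2g)^d$. Hence $g=O(d\log(2d))$.

The compressor finishes by applying Fact~\ref{fact:boost} to $\cH'$, and writes $R$ in the bit string. The reconstructor replaces any private label in its output by $1$. The total number of retained examples is
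\[
Rb(D-1)+O\big(d\log(2d)\log(2m)\big)=\poly(d)\cdot\big(\log(2m)+\log\log c\big).
\]
This proves Lemma~\ref{lem:few}. \qed

\end{document}
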